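# LIMITING MINIMAX AND HELLY THEOREMS WITHOUT CLOSEDNESS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f_h$, $h\in H$, be nonnegative real quasiconvex functions on a convex set $S\subseteq R^n$. Assuming no continuity, closedness, compactness or measurability, we prove

$$\inf_{\pi}\ \sup_{h\in H}\ \sum_x\pi_x f_h(x)\;=\;\max_{h_1,h_2,\dots}\ \inf_{x\in S}\ \liminf_{k\to\infty}\ \frac1k\sum_{j\le k}f_{h_j}(x),$$

where $\pi$ runs over the finitely supported probability vectors on $S$. This number is also a supremum of limiting Lagrangeans whose perturbations have poles on finitely many hyperplanes.

The underlying selection theorem holds on a subset of a real vector space exactly when that set has no uncountable Helly independent subset. It implies that every family of convex sets in $R^n$ either is pierced by a finite set or contains a sequence that covers each point only finitely often. The theorems of Helly and of Alon and Kleitman follow for arbitrary convex sets, with their usual constants, when their hypotheses are imposed along sequences.

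Key Words:

(1) Limiting Lagrangean

(2) Quasiconvexity

(3) Minimax

(4) Helly's theorem

---

A function $f$ on a real vector space $X$ is *quasiconvex* if $f(x)\le\max_j f(x_j)$ whenever $x$ is a convex combination of $x_1,\dots,x_r$. A function given only on a convex set is taken to be $+\infty$ elsewhere. By a *quasiconvex sum* we mean a function with a chosen decomposition

$$L=g_1+\dots+g_s,\qquad s\ge1,\quad g_j:X\to[0,+\infty]\ \text{ quasiconvex}. \tag{1}$$

Such a sum need not be quasiconvex. An example is the number of constraints that $x$ violates in a finite list of convex constraints.

For a nonempty family $\mathcal L$ of quasiconvex sums and a nonempty set $S\subseteq X$, put

$$v(\mathcal L)=\inf_{F}\ \sup_{L\in\mathcal L}\ \min_{x\in F}L(x), \tag{2}$$

where $F$ runs over the nonempty finite subsets of $S$. When $\mathcal L$ consists of Lagrangeans, finite-dimensional duality identifies (2) with a primal value. The difficulty is to pass from finite sets $F$ to all of $S$. One cannot simply substitute $S$ for $F$: for the convex combinations of the functions $1-\mathbf 1_{(0,1/k)}$ on the line, (2) equals $1$, while each function has infimum $0$.

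For convex programs, Duffin [12] and Jeroslow [17] reach the primal value by adding an affine perturbation that tends to zero. Blair, Borwein and Jeroslow [5] give a constraint qualification under which a program has the value of its closure, so that this method applies, and they show that the two values can differ otherwise. Borwein [7] derives the method from Helly's theorem, and [6] carries it to convex-concave minimax problems. Recent work removes the gap for infinite convex systems under a Slater condition [14], and for two convex functions with no qualification [24].

For quasiconvex data, Sion's theorem [25] needs semicontinuity and compactness. A bounded game has a value without these assumptions if one player may use finitely additive strategies [15], but such strategies cannot in general be replaced by sequences. The theorem of Bourgain, Fremlin and Talagrand [9] supplies sequences in pointwise compact sets of Baire class one functions. It does not apply here, since every subset of a circle is the trace of a convex set.

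The geometric theory has the same restriction. The theorem of Alon and Kleitman [3], and its infinite version due to Jung and Pálvölgyi [18] (following Keller and Perles [19]), concern compact sets. Both fail for the intervals $(0,1/k)$; see [21] for closed unbounded sets. The closest result we know for arbitrary convex sets in $R^n$ is Klee's [20]: a family has a common point if each countable subfamily has one.

We show that no topological hypothesis on the functions or sets is needed. The only obstruction lies in $S$. Call a nonempty set $T\subseteq S$ *Helly independent* in $S$ if

$$S\cap\bigcap_{t\in T}\operatorname{conv}(T\setminus\{t\})=\emptyset . \tag{3}$$

Finite sets of this kind were used by Hoffman [16] to compute Helly numbers.

Three devices in the proofs have precedents. The descent through flats resembles facial reduction [8]. Taking infima term by term is the decoupling used in [14] and the work cited there. The use of a point common to all transversals of a sequence of blocks, in Theorem 2, resembles an argument of Bukh and Nivasch [10].

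**THEOREM 1:** For a nonempty subset $S$ of a real vector space $X$, the following are equivalent.

(a) Every Helly independent subset of $S$ is countable.

(b) Every nonempty family $\mathcal L$ of quasiconvex sums contains a sequence $(L_k)$ with

$$\inf_{x\in S}\ \liminf_{k\to\infty}L_k(x)=v(\mathcal L). \tag{4}$$

(c) Every such family satisfies

$$\sup_{w}\ \lim_{\theta\to0^+}\ \sup_{L\in\mathcal L}\ \inf_{x\in S}\{L(x)+\theta w(x)\}=v(\mathcal L), \tag{5}$$

where $w$ runs over the functions from $S$ to $[0,\infty)$.

**PROOF:** The left sides of (4) and (5) never exceed $v(\mathcal L)$, as one sees by restricting $x$ to a finite set $F$. The limit in (5) exists by monotonicity.

*(a) implies (b).* We prove a slightly stronger statement, which is used again in Corollary 2.

> (∗) Assume (a). Let $L_i$, $i\in I$, be quasiconvex sums and let $\mathcal U$ be an ultrafilter on $I$. Put $\varphi(x)=\lim_{\mathcal U}L_i(x)$, and suppose $\varphi\ge v$ on $S$. Then there are $I_1,I_2,\ldots\in\mathcal U$ such that $\liminf_k L_{i_k}\ge v$ on $S$ for every choice of $i_k\in I_k$.

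To deduce (b), let $I$ consist of the pairs $(F,\beta)$, with $F\subseteq S$ finite and nonempty and $\beta<v(\mathcal L)$ real, directed by increasing $F$ and $\beta$. Choose $L_{(F,\beta)}\in\mathcal L$ exceeding $\beta$ on $F$, and let $\mathcal U$ contain all tails of $I$. Then $\varphi\ge v(\mathcal L)$ on $S$, and (∗) gives (4).

To prove (∗), we may assume $v>0$. Fix real numbers $0<b<a<v$. Call a set $Q\subseteq X$ *safe* if

$$\{i\in I : L_i\ge b\text{ on }Q\}\in\mathcal U .$$

Finite unions of safe sets are safe. It suffices to cover $S$ by countably many safe sets. Indeed, take $b_l\uparrow v$, with corresponding covers $Q_{l1},Q_{l2},\dots$, and let $I_k$ consist of those $i$ for which $L_i\ge b_l$ on $Q_{lj}$ for all $l,j\le k$.

An affinely independent subset of $S$ is Helly independent, so a maximal one is countable. Hence $S$ lies in countably many finite-dimensional flats. We prove by induction on $d=\dim M$ that, for each finite-dimensional flat $M$, the set $S\cap M$ has a countable safe cover. A single point of $S$ is safe, which settles $d=0$.

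Let $d\ge1$. Give $M$ a Euclidean metric and a countable base $\mathcal B$ of open balls. Interiors are taken in $M$. For $L$ as in (1) and nonempty $D\subseteq M$, put

$$L[D]=\sum_j\inf_D g_j,\qquad m(D)=\lim_{\mathcal U}L_i[D]\in[0,\infty]. \tag{6}$$

These numbers can only increase when $D$ shrinks. Since $L\ge L[D]$ on $D$, the set $D$ is safe if $m(D)>b$. Define

$$Z(M)=\{z\in M : m(B)\le b\text{ for every }B\in\mathcal B\text{ containing }z\}. \tag{7}$$

The rest of $M$ is covered by safe members of $\mathcal B$.

For $z\in Z(M)$, put $m^*(z)=\sup\{m(B):z\in B\in\mathcal B\}$. This number lies in $[0,b]$, and it plays the part of the closure in [5]. The countably many sets

$$Z_B=\{z\in Z(M)\cap B : m^*(z)<m(B)+\delta\},\qquad \delta=\frac{a-b}{2d+1},$$

cover $Z(M)$. We claim that

$$S\cap\operatorname{int}\operatorname{conv}Z_B=\emptyset . \tag{8}$$

Let $x\in\operatorname{int}\operatorname{conv}Z_B$. By Steinitz's theorem [11], $x$ is interior to the convex hull of points $z_1,\dots,z_r\in Z_B$ with $r\le2d$. That hull contains a ball of some radius $\rho>0$ about $x$. Choose $B_j\in\mathcal B$ with $z_j\in B_j\subseteq B$, lying within distance $\rho$ of $z_j$. Comparing support functions shows that $x\in\operatorname{conv}\{y_1,\dots,y_r\}$ for every choice of $y_j\in B_j$.

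For a nonnegative quasiconvex $g$ it follows that $g(x)\le\max_j\inf_{B_j}g$. Since $\inf_Bg\le\inf_{B_j}g$ for each $j$, we obtain

$$g(x)+(r-1)\inf_B g\ \le\ \sum_{j=1}^r\inf_{B_j}g .$$

Add this over the summands of $L_i$ and pass to the limit along $\mathcal U$:

$$\varphi(x)+(r-1)m(B)\ \le\ \sum_{j=1}^r m(B_j)\ \le\ r\,(m(B)+\delta).$$

Here $m(B)\le b$, because $B$ meets $Z(M)$. Thus $\varphi(x)\le b+2d\delta<a$, so $x\notin S$. This proves (8).

Say that a subset of $M$ is in *general position* if any $d+1$ or fewer of its points are affinely independent. If $S\cap Z_B$ is nonempty, let $T$ be a maximal subset of it in general position.

Consider any $x\in S\cap\operatorname{conv}T$. By (8), some hyperplane of $M$ through $x$ has $T$ on one side. Every convex representation of $x$ by points of $T$ uses only points of that hyperplane. There are at most $d$ of these, and they are affinely independent, so the representation is unique. If $t$ has positive weight in it, then $x\notin\operatorname{conv}(T\setminus\{t\})$. Therefore $T$ is Helly independent, and by (a) it is countable.

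By maximality, each point of $S\cap Z_B$ lies in the affine hull of at most $d$ points of $T$. These hulls are countably many flats of dimension less than $d$. The induction hypothesis applies to each, and (∗) follows.

*(b) implies (c).* We may assume $v(\mathcal L)>0$. Given $0<b<v(\mathcal L)$, let $w(x)$ be the least $k$ such that $L_j(x)\ge b$ for all $j\ge k$. If $k\ge b/\theta$, then $L_k+\theta w\ge b$ on $S$.

*(c) implies (a).* Suppose $T$ is uncountable and Helly independent. For finite nonempty $E\subseteq T$, put

$$C_E=\bigcap_{t\in E}\operatorname{conv}(T\setminus\{t\}),$$

and let $\mathcal L$ consist of the functions $1-\mathbf 1_{C_E}$. By (3), $v(\mathcal L)=1$. For any $w$ there is a number $R$ such that $w\le R$ at infinitely many points of $T$. Each $C_E$ contains $T\setminus E$, so the inner infimum in (5) is at most $\theta R$. The left side of (5) is therefore $0$.

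Q.E.D.

**REMARK:** The *Helly number* of $S$ is the least $\kappa$ such that every finite family of convex sets with no common point in $S$ has a subfamily of at most $\kappa$ members with no common point in $S$. A nonempty subset of a Helly independent set is Helly independent. Hence these sets have at most $\kappa$ points when $\kappa$ is finite, and condition (a) is preserved by countable unions.

In particular, (a) holds for every convex subset of $R^n$, for every countable union of such sets, and so for the mixed-integer points of a convex set. It fails for a circle, and for every set of uncountable affine dimension.

When $S$ is convex and finite-dimensional, the perturbation can be made explicit.

**THEOREM 2:** If $S\subseteq R^n$ is nonempty and convex, then (5) remains true when $w$ is restricted to the functions

$$w(x)=\|x\|+\sum_{j\,:\,\ell_j(x)\ne0}\frac1{|\ell_j(x)|}, \tag{9}$$

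where $\ell_1,\ell_2,\dots$ is a finite list of affine functions.

**PROOF:** Assume $v(\mathcal L)>0$ and fix $0<b<a<v(\mathcal L)$. Take $L_i$ and $\mathcal U$ as in the deduction of (b) from (∗). Redefine every summand to be $+\infty$ outside $S$, so that $\varphi>a$ on all of $R^n$. We first show that, for each flat $M$ of dimension $d\ge1$, the set $Z(M)$ in (7) lies in *finitely* many hyperplanes of $M$.

Otherwise $Z(M)$ contains an infinite sequence $z_1,z_2,\dots$ in general position. We may assume that every affine function on $M$ has eventually constant sign (possibly zero) along it. To see this, apply the following observation to the vectors $(z_j,1)$. A sequence $u_j$ in a finite-dimensional space has a subsequence that is zero, or one with $u_j/\|u_j\|\to e$. In the second case, linear functionals that do not vanish at $e$ have eventually constant sign. The remaining functionals are handled by induction on dimension, in the quotient by $e$.

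For a finite nonempty $Y\subseteq Z(M)$, let $Y^\rho$ be its open $\rho$-neighborhood in $M$, and put $m^*(Y)=\sup_{\rho>0}m(Y^\rho)\in[0,b]$. Let $\mu_k$ be the infimum of $m^*(Y)$ over such sets $Y\subseteq\{z_j:j\ge k\}$. Then $\mu_k$ increases to some $\mu\le b$. With $\eta=(a-b)/3$, choose $k_1<k_2<\cdots$ and nonempty blocks $Y_l\subseteq\{z_j:k_l\le j<k_{l+1}\}$ such that

$$\mu_{k_l}>\mu-2^{-l}\eta,\qquad m^*(Y_l)<\mu+2^{-l}\eta. \tag{10}$$

For $y\in\Pi=\prod_lY_l$, put

$$D_r(y)=\operatorname{int}\operatorname{conv}\{y_1,\dots,y_r\},\qquad D(y)=\bigcup_rD_r(y).$$

By general position, $D(y)$ is a nonempty open convex set whose closure contains every $y_l$.

Any $d+1$ sets $D(y^0),\dots,D(y^d)$ intersect. If they did not, we could separate their product from the diagonal of $M^{d+1}$. After adjusting constants, this gives affine functions $\alpha_0,\dots,\alpha_d$, not all zero, with sum zero and with $\alpha_j\ge0$ on $D(y^j)$. Each $\alpha_j$ is nonnegative at infinitely many $z_k$, hence at all but finitely many. As their sum is zero, they all vanish on a tail of the sequence. This contradicts general position.

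Thus each $(d+1)$-tuple in $\Pi$ has $\bigcap_jD_r(y^j)\ne\emptyset$ for some $r$. This condition depends only on the first $r$ coordinates and persists as $r$ grows. By compactness of $\Pi^{d+1}$, one $r$ serves for all tuples. There are only finitely many sets $D_r(y)$, so Helly's theorem gives a point $x$ common to all of them.

Choose $\rho$ so small that $x\in\operatorname{conv}\{u_1,\dots,u_r\}$ whenever $u_l\in Y_l^\rho$. By (10), we may also arrange that

$$m(Y_l^\rho\cup Y_{l+1}^\rho)>\mu-2^{-l}\eta\qquad(l<r).$$

For a nonnegative quasiconvex $g$, put $t_l=\inf_{Y_l^\rho}g$. Then $g(x)\le\max_lt_l$, and therefore

$$g(x)+\sum_{l<r}\min(t_l,t_{l+1})\ \le\ \sum_{l\le r}t_l .$$

(Bound each minimum by $t_l$ before a maximizing index, and by $t_{l+1}$ from that index on.) Add over the summands of $L_i$ and take limits. This yields

$$\varphi(x)\le\sum_{l\le r}(\mu+2^{-l}\eta)-\sum_{l<r}(\mu-2^{-l}\eta)\le\mu+2\eta<a,$$

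a contradiction. The assertion about $Z(M)$ is proved.

Now start with $M=R^n$, cover $Z(M)$ by finitely many hyperplanes of $M$, and repeat inside each hyperplane. This produces a finite tree of flats. For every child $M'$ of a flat $M$, list an affine function $\ell$ on $R^n$ with $M'=M\cap\{\ell=0\}$. Let $w$ be given by (9).

For $R>0$, the set $\{w\le R\}$ lies in the compact set

$$Q=\{x:\|x\|\le R,\ \text{and for each }j\text{ either }\ell_j(x)=0\text{ or }|\ell_j(x)|\ge1/R\}.$$

If $\dim M\ge1$, the part of $Q\cap M$ outside the children of $M$ is compact and misses $Z(M)$, so finitely many safe balls cover it. Flats of dimension $0$ are safe. Hence $Q$ is safe. Given $\theta>0$, take $R=b/\theta$ and an $L_i$ that is at least $b$ on $Q$. Then $L_i+\theta w\ge b$ on $S$. Since $b<v(\mathcal L)$ was arbitrary, the theorem follows.

Q.E.D.

Write $\Delta(A)$ for the set of finitely supported probability vectors on a set $A$.

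**COROLLARY 1:** Let $S$ satisfy (a), and let $f_h$, $h\in H\neq\emptyset$, be nonnegative quasiconvex functions that are finite on $S$. Then

$$\begin{aligned}
\inf_{\pi\in\Delta(S)}\ \sup_{h\in H}\sum_x\pi_xf_h(x)
&=\sup_w\ \lim_{\theta\to0^+}\ \sup_{\lambda\in\Delta(H)}\ \inf_{x\in S}\Big\{\sum_h\lambda_hf_h(x)+\theta w(x)\Big\}\\
&=\max_{h_1,h_2,\dots}\ \inf_{x\in S}\ \liminf_{k\to\infty}\frac1k\sum_{j\le k}f_{h_j}(x).
\end{aligned} \tag{11}$$

If $S$ is a convex subset of $R^n$, then $w$ may be restricted to the form (9).

**PROOF:** Let $\mathcal L$ consist of the sums $\sum_h\lambda_hf_h$ with $\lambda\in\Delta(H)$, omitting terms of weight zero. For finite $F$, the minimax theorem for a bilinear function with one variable in the compact simplex $\Delta(F)$ (see [25]) gives

$$\sup_{L\in\mathcal L}\min_F L=\inf_{\pi\in\Delta(F)}\sup_h\sum_x\pi_xf_h(x).$$

So the left side of (11) is $v(\mathcal L)$, and Theorems 1 and 2 give the assertions about $w$.

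The averages in the last expression belong to $\mathcal L$, so no sequence gives more than $v(\mathcal L)$. To attain this value, take multipliers $\lambda^k$ realizing (4). Replace each by a rational vector in $\Delta(H)$ that is coordinatewise at least $(1-1/k)\lambda^k$. Since $f_h\ge0$, (4) still holds.

Each new vector is the frequency vector of a word in the alphabet $H$, of length $N_k$ say. Write these words in order, repeating the $k$-th word $kN_{k+1}$ times. In an initial segment of the resulting sequence, the final incomplete word occupies a fraction tending to zero. For $x\in S$ and $b<v(\mathcal L)$, all but finitely many of the complete words have average at least $b$ at $x$, and all terms are nonnegative. Hence the lower limit at $x$ is at least $b$.

Q.E.D.

**REMARK:** Take $f_C=1-\mathbf 1_C$, with $C$ in an arbitrary nonempty family $\mathcal F$ of convex sets in $R^n$. Then (11) is an exact duality theorem for fractional piercing:

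$$\sup_{\pi\in\Delta(R^n)}\ \inf_{C\in\mathcal F}\pi(C)=\min_{C_1,C_2,\ldots\in\mathcal F}\ \sup_x\ \limsup_{k\to\infty}\frac{|\{j\le k:x\in C_j\}|}{k}.$$

The weak net theorem [1] says that, for $\pi\in\Delta(R^n)$, the convex sets with $\pi(C)\ge\varepsilon/2$ can be pierced by a number of points depending only on $\varepsilon$ and $n$. So $\mathcal F$ can be pierced by that many points whenever each sequence in $\mathcal F$ covers some point with upper density at least $\varepsilon$.

For discontinuous quasiconvex games, Reny [23] obtains an equilibrium under compactness and better-reply security. A limiting equilibrium in mixed strategies needs neither assumption.

**COROLLARY 2:** Consider a game with finitely many players. Player $j$ has a nonempty convex strategy set $S_j$ in a Euclidean space and a bounded cost $c_j$ that is quasiconvex in that player's own strategy. Then there are profiles $\sigma^1,\sigma^2,\dots$ of finitely supported mixed strategies such that

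$$\liminf_{k\to\infty}\ \big[c_j(x,\sigma^k_{-j})-c_j(\sigma^k)\big]\ge0\qquad\text{for every }j\text{ and every }x\in S_j .$$

**PROOF:** We may assume $c_j\ge0$. Let $I$ be the set of finite subgames, directed by inclusion, and let $\mathcal U$ contain its tails. Choose a mixed equilibrium $\sigma^i$ of each subgame [22], and put $\gamma_j=\lim_{\mathcal U}c_j(\sigma^i)$.

The functions $c_j(\cdot,\sigma^i_{-j})$ are quasiconvex sums whose limit is at least $\gamma_j$ on $S_j$. Apply (∗) to each player, obtaining sets $I^j_k\in\mathcal U$. Choose $i_k\in\bigcap_jI_k^j$ with $|c_j(\sigma^{i_k})-\gamma_j|<1/k$ for all $j$. The profiles $\sigma^{i_k}$ have the required property.

Q.E.D.

We turn to the geometric consequences. The next statement is an analogue, for convex sets, of the covering property of Gerlits and Nagy [13].

**COROLLARY 3:** Let $S$ satisfy (a), and fix a positive integer $s$. Let $\mathcal F$ be a nonempty family of sets, each a union of at most $s$ convex sets. Exactly one of the following holds.

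(i) Some finite subset of $S$ meets every member of $\mathcal F$.

(ii) There is a sequence in $\mathcal F$ such that each point of $S$ lies in only finitely many terms.

**PROOF:** The pigeonhole principle shows that (i) and (ii) are incompatible. To a member $C_1\cup\dots\cup C_s$, with empty pieces allowed, associate $L=\sum_j(1-\mathbf 1_{C_j})$. This function equals $s$ off the member and is at most $s-1$ on it. If (i) fails, then $v(\mathcal L)=s$, and (4) gives (ii).

Q.E.D.

**REMARK:** Applied to the finite intersections of a family, Corollary 3 gives Klee's theorem quoted above.

It also gives [18, Corollary 5] without using the Alon–Kleitman or fractional Helly theorems. Suppose the members are nonempty compact convex sets in $R^n$, and among any infinitely many of them some $n+1$ intersect. By the theorems of Ramsey and Helly, every infinite subfamily contains infinitely many members with a common point. This excludes (ii).

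For $p\ge q\ge n+1$, Alon and Kleitman [3] prove that there is a number $c(p,q,n)$ with the following property. If a finite list of at least $p$ nonempty compact convex sets in $R^n$ has $q$ intersecting members among every $p$, then $c(p,q,n)$ points pierce the list. Take $c(p,q,n)$ to be the least such number.

**COROLLARY 4:** Let $\mathcal F$ be a nonempty family of arbitrary convex sets in $R^n$.

(i) Let $S\subseteq R^n$ be nonempty with finite Helly number $\kappa$. Then $\mathcal F$ has a common point in $S$ if and only if, for every sequence $D_1,D_2,\dots$ of intersections of at most $\kappa$ members, some point of $S$ lies in infinitely many $D_k$.

(ii) Let $p\ge q\ge n+1$, and let $\mathcal F$ have at least $p$ members, all nonempty. Suppose that for every sequence $\mathcal P_1,\mathcal P_2,\dots$ of $p$-element subfamilies, some point lies in at least $q$ members of $\mathcal P_k$ for infinitely many $k$. Then $c(p,q,n)$ points pierce $\mathcal F$.

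**PROOF:** In (i), necessity is clear. Conversely, Corollary 3 gives a finite $W\subseteq S$ that meets every intersection of at most $\kappa$ members. There are only finitely many polytopes $\operatorname{conv}(C\cap W)$, $C\in\mathcal F$, and any $\kappa$ of them share a point of $S$. Hence all of them do, and that point lies in every $C$.

In (ii), the points lying in at least $q$ members of a $p$-element subfamily form a union of $\binom pq$ convex sets. By Corollary 3, a finite set $W$ meets all these unions. Fewer than $p$ members of $\mathcal F$ miss $W$, so we may enlarge $W$ to meet every member. Choose a finite subfamily, with at least $p$ members, that represents all the polytopes $\operatorname{conv}(C\cap W)$. The Alon–Kleitman theorem applies to the corresponding list of polytopes, and the resulting points pierce $\mathcal F$.

Q.E.D.

Finally, consider the program of [5], now with quasiconvex data and a set constraint that need not be convex:

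$$\text{(P)}\qquad \inf f_0(x)\quad\text{subject to}\quad f_h(x)\le0\ \ (h\in H),\qquad x\in S .$$

Its value is denoted by $v(P)$.

**COROLLARY 5:** Suppose (P) is consistent, $S\subseteq R^n$ has finite Helly number $\kappa$, and $f_0$ and the $f_h$ are real quasiconvex functions on a convex set containing $S$. Then there is a function $w:S\to[0,\infty)$ such that

$$\lim_{\theta\to0^+}\ \sup_{J\subseteq H,\ |J|<\kappa}\ \inf\{f_0(x)+\theta w(x): x\in S,\ f_h(x)\le0\text{ for }h\in J\}=v(P). \tag{12}$$

**PROOF:** Evaluation at feasible points gives "$\le$" for every $w$. So assume that $v=v(P)$ is finite. For $|J|<\kappa$, let $D_J$ be the convex set defined by $f_0<v$ and $f_h\le0$ for $h\in J$.

Let $F\subseteq S$ be finite and contain a feasible point. The finitely many distinct polytopes

$$\operatorname{conv}\{x\in F:f_0(x)<v\},\qquad \operatorname{conv}\{x\in F:f_h(x)\le0\}\quad(h\in H)$$

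have no common point in $S$. So some $\kappa$ or fewer of them have none. The first polytope must be among these, because the others share the feasible point. Thus some $D_J$ misses $F$.

By Corollary 3, there are $J_1,J_2,\dots$ such that each $x\in S$ lies in only finitely many $D_{J_k}$. Let $k(x)$ be the last such index, or $0$ if there is none, and put $w(x)=f_0(x)^2+k(x)$. If $x\in S$ satisfies the constraints in $J_k$, then either $f_0(x)\ge v$ or

$$f_0(x)+\theta w(x)\ge-\frac1{4\theta}+\theta k .$$

For fixed $\theta$, the right side is at least $v$ when $k$ is large.

Q.E.D.

For convex $S$, the subprograms in (12) have at most $n$ constraints. For the points of a convex set with $r$ specified coordinates integral, they have at most $2^r(n-r+1)-1$, by [16] and [4].

We close with three examples that mark the limits of these results.

First, poles are needed in (9), and the supremum over $w$ in (5) need not be attained. Let $S=R$, enumerate the rationals as $q_1,q_2,\dots$, and let $\mathcal L$ consist of

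$$L_k=\sum_{j\le k}2^{-j}\big(1-\mathbf 1_{(q_j,\,q_j+1/k)}\big),\qquad k=1,2,\dots \tag{13}$$

These functions are at most $1$ and tend to $1$ pointwise, so $v(\mathcal L)=1$. For all $j$ and $k$ we have $L_k\le1-2^{-j}$ on $(q_j,q_j+1/k)$. A locally bounded perturbation, in particular an affine one, therefore gives a limit of at most $1/2$. For an arbitrary finite $w$, Baire's theorem shows that some sublevel set of $w$ is dense in an open interval. If $q_j$ lies in that interval, the limit is at most $1-2^{-j}$.

Second, the lower bound in (1) must hold term by term. On $S=[0,1]$, let $\mathcal L$ consist of the indicators of finite unions of intervals of total length at most $1/2$. Each is a sum of monotone functions, some of them negative. Here (2) equals $1$, but by Fatou's lemma every sequence has lower limit $0$ somewhere. Theorem 1 therefore makes no claim about Lagrangeans with unbounded multipliers on constraints that take negative values. Corollary 5 treats constraints through subprograms instead.

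Third, convexity in Corollary 3 cannot be replaced by contractibility of intersections, although that condition suffices for the finite $(p,q)$-theorem for open sets [2]. Consider the open planar sets

$$\big((0,1)\times(0,1/k)\big)\ \cup\ \big(G\times(0,1)\big), \tag{14}$$

where $k\ge1$ and $G\subseteq(0,1)$ is a finite union of open intervals of measure at least $1/2$. All finite intersections are nonempty and contractible. No finite set meets every member. Yet for every sequence of members, Fatou's lemma gives a point that lies in infinitely many of them.
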